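\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}

\begin{document}
\title{The accumulated surrogate hyperplane method for the regularized basis pursuit problem: bounds by restricted singular values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a known support, conjugate gradients are insensitive to a few large singular values. A deterministic surrogate hyperplane method is constructed that has this property for the worst support of a given size, without being told the support. Suppose that a regularized basis pursuit problem with $n$ unknowns and parameter $\lambda$ has optimal value at most $s\lambda^2$, where $s\le n$. For every $p<s/2$, the method finds a point with objective at most $s\lambda^2$ and residual at most $\epsilon$ after $O(1+p+\ln(en/s)\lambda\sqrt{s}\,\sigma/\epsilon)$ matrix--vector products. Here $\sigma$ is the largest $(p+1)$th singular value of an $s$-column submatrix. For every prescribed profile of these singular values, no deterministic method with at most about $s/2$ pairs of products is better in the worst case by more than the logarithmic factor. A linear rate follows under a restricted eigenvalue condition. The upper bound extends to the nuclear norm of symmetric matrices with one more logarithm. Only products are counted, and the convex subproblems are solved exactly.
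\end{abstract}

\section{Introduction}
Let $A\in\mathbb{R}^{m\times n}$, let $b$ lie in the range of $A$, and let $\lambda>0$. The regularized basis pursuit problem
\begin{equation}\label{eq:rbp}
\min_{x\in\mathbb{R}^n}\ f(x):=\lambda\|x\|_1+\frac12\|x\|_2^2\quad\text{s.t.}\quad Ax=b
\end{equation}
is a standard model for sparse recovery and imaging. Its unique solution is denoted by $\hat x$. In many large applications $A$ is available only through products with vectors, and these products dominate the cost.

Sparse Kaczmarz and linearized Bregman methods solve \eqref{eq:rbp} by Bregman projections \cite{LSW,SL}. Wang, Yin and Zhao \cite{WYZ} studied the version that uses one surrogate hyperplane $\eta_k^TAx=\eta_k^Tb$ in each step. For the residual weights $\eta_k=b-Ax_k$, they proved that the Bregman distance to $\hat x$ contracts by the factor
\begin{equation}\label{eq:old}
1-\frac12\cdot\frac{\tilde\sigma_{\min}^2(A)}{\sigma_{\max}^2(A)}\cdot\frac{|\hat x|_{\min}}{|\hat x|_{\min}+2\lambda}.
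\end{equation}
Here $\tilde\sigma_{\min}(A)$ is the smallest nonzero singular value of a column submatrix, and $|\hat x|_{\min}$ is the smallest nonzero modulus of an entry of $\hat x$. Thus the lower end of the spectrum is measured on submatrices, while the upper end is measured by the norm of the whole matrix.

Much more is possible when the support $J$ of $\hat x$ is known. For every $p\ge0$, conjugate gradients on the submatrix $A_J$ reach the residual $\epsilon$ in
\begin{equation}\label{eq:cg}
O\big(1+p+\sigma_{p+1}(A_J)\|\hat x\|_2/\epsilon\big)
\end{equation}
steps, because the $p$ largest singular values can be annihilated one at a time; compare \cite{AL}. It is natural to ask how much of \eqref{eq:cg} survives when the support has to be found.

Earlier results give parts of the answer. Acceleration and restarting improve the dependence on the error bound constant, but retain the norms of the row blocks \cite{TNL}. Projected gradient and homotopy methods replace the norm of $A$ by its largest singular value on sparse vectors \cite{ANW,LX}, so a single outlier spoils their bounds. Low-rank preconditioning removes outliers of the whole matrix \cite{ZFU}, but different supports may have different outliers. For columns of bounded norm, Karmarkar, O'Carroll and Sidford \cite{KOS} solved $\ell_2$-$\ell_1$ games, and hence least squares over the $\ell_1$ ball, with $\tilde O(\epsilon^{-2/3})$ products. That exponent is optimal for deterministic methods \cite{KS}, but the bound sees only the column norms.

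In this paper the cost is bounded by the \emph{restricted singular values}
$$
\sigma_j^{(s)}(A)=\max_{|J|\le s}\sigma_j(A_J),\qquad j=1,2,\ldots.
$$
The proposed method keeps all the residual-based surrogate hyperplanes and selects a point on them by a reweighted version of \eqref{eq:rbp}. Suppose that $f(\hat x)\le s\lambda^2$ for a given integer $s\le n$. This holds, for instance, if $\|\hat x\|_\infty\le\lambda$ and $\hat x$ has at most $2s/3$ nonzero entries. Theorem \ref{thm:main} shows that a point with $f(x)\le s\lambda^2$ and $\|Ax-b\|_2\le\epsilon$ is found with at most
\begin{equation}\label{eq:intro}
\min_{0\le p<s/2}\left\{4p+5+12\ln\frac{en}{s}\cdot\frac{\lambda\sqrt s\,\sigma^{(s)}_{p+1}(A)}{\epsilon}\right\}
\end{equation}
products with each of $A$ and $A^T$. No assumption is made on $A$, and no spectral information is supplied to the method. This is \eqref{eq:cg} for the worst support of size $s$ and the radius $\lambda\sqrt s$, up to one logarithm.

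The value $f(\hat x)$ need not be known (Corollary \ref{cor:rbp}). For sparse solutions, a restricted eigenvalue condition gives a linear rate independent of $|\hat x|_{\min}$ (Corollary \ref{cor:linear}). A similar bound holds for the nuclear norm of symmetric matrices (Theorem \ref{thm:nuclear}). Finally, for every profile of restricted singular values, the method is within $O(\ln(en/s))$ of any deterministic method that uses at most about $s/2$ pairs of products, even one that is told the relevant columns (Theorem \ref{thm:lower}). As in \cite{KOS,KS,Nem}, the cost is the number of products in exact arithmetic. Each step also solves a convex program built from stored vectors, and no bound on the total running time is claimed.

Section \ref{sec:2} presents the general scheme and two estimates for it. Section \ref{sec:3} gives the implementations and their convergence theorems. Section \ref{sec:4} treats optimality and examples, and Section \ref{sec:5} concludes.

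\section{The accumulated surrogate hyperplane method}\label{sec:2}
In this section the general scheme is stated with the choice of the iterates left open. Its length is bounded by the singular values of a weighted matrix, and these are then compared with the restricted singular values.

Throughout, $\sigma_j(B)$ is the $j$th largest singular value of $B$, and it is zero when $j$ exceeds the rank. A \emph{round} is one product with $A$ followed by one product with $A^T$. Let $K$ be a nonempty closed convex set, typically a sublevel set of $f$. A noise level $\delta\ge0$ is allowed, and in Algorithm \ref{alg:1} the vector $b\in\mathbb{R}^m$ is arbitrary.

\begin{algorithm}[!htbp]
\caption{The accumulated surrogate hyperplane method}\label{alg:1}
\begin{algorithmic}[1]
\State \textbf{Input:} $A$, $b$, $K$, $\epsilon>0$ and $\delta\in[0,\epsilon]$. Set $P_0=0$.
\For{$k=0,1,2,\ldots$}
\State Let $C_k=\{x\in K:\|P_k(b-Ax)\|_2\le\delta\}$. If $C_k=\emptyset$, report infeasibility and stop.
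\State Select $x_k\in C_k$.\label{line:select}
\State Compute $\eta_k=(I-P_k)(b-Ax_k)$. If $\eta_k=0$, return $x_k$.
\State Let $S_k=\sum_{i=0}^k\|\eta_i\|_2^{-2}$. If $S_k\ge\epsilon^{-2}$, return $S_k^{-1}\sum_{i=0}^k\|\eta_i\|_2^{-2}x_i$.
\State Store $A^T\eta_k$ and set $P_{k+1}=P_k+\eta_k\eta_k^T/\|\eta_k\|_2^2$.
\EndFor
\end{algorithmic}
\end{algorithm}

The vectors $\eta_k$ are mutually orthogonal, and $P_k$ is the orthogonal projector onto the span of $\eta_0,\ldots,\eta_{k-1}$. Hence $K=C_0\supset C_1\supset\cdots$, and each $C_k$ is described by the stored vectors without further access to $A$. Denote the last selected point by $x_N$. Since $\eta_0,\ldots,\eta_{N-1}$ are nonzero, $N\le m$. The method uses at most $N+1$ rounds.

If $\delta=0$, then $\eta_k=b-Ax_k$ is the weight vector of \cite{WYZ}, and $C_k$ is the intersection of $K$ with all earlier surrogate hyperplanes. If also $K=\mathbb{R}^n$ and $x_k$ has least norm, the scheme is Craig's method \cite{Craig}. Residual hyperplanes were used earlier in constraint aggregation \cite{EKR} and in sequential subspace optimization \cite{SSL}. The stopping test is the one used by Hanke \cite{Hanke} for the minimal error method.

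\begin{lemma}\label{lem:count}
If Algorithm \ref{alg:1} reports infeasibility, no $x\in K$ satisfies $\|Ax-b\|_2\le\delta$. Otherwise its output $\bar x$ lies in $K$ and satisfies $\|A\bar x-b\|_2\le\epsilon+\delta$.

Suppose that, for some linear map $T$ on a Euclidean space,
$$
x_{k+1}-x_k=Tv_k\quad(0\le k<N),\qquad \sum_{k<N}\|v_k\|_2^2\le V.
$$
Then, for every integer $q\ge0$,
$$
N\le 2q+4+\frac{2\sigma_{q+1}(AT)\sqrt V}{\epsilon}.
$$
\end{lemma}

\begin{proof}
A point of $K$ with residual at most $\delta$ belongs to every $C_k$, which proves the first claim. Write $b-Ax_i=\eta_i+\zeta_i$, where $\zeta_i=P_i(b-Ax_i)$ and $\|\zeta_i\|_2\le\delta$. If $\eta_N=0$, the output has residual at most $\delta$. Otherwise the output is a convex combination of the $x_i$, and by orthogonality
$$
\|b-A\bar x\|_2\le\Big\|S_N^{-1}\sum_{i\le N}\|\eta_i\|_2^{-2}\eta_i\Big\|_2+\delta=S_N^{-1/2}+\delta\le\epsilon+\delta.
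$$

For the last claim let $N\ge1$ and $\sigma=\sigma_{q+1}(AT)$. There is an orthogonal projector $Q$ with $\operatorname{rank}(I-Q)\le q$ and $\|QAT\|_2\le\sigma$. For $k<N$ put
$$
g_k=\eta_k-\eta_{k+1},\qquad \theta_k=\|Qg_k\|_2/\|g_k\|_2\le1,
$$
noting that $\|g_k\|_2\ge\|\eta_k\|_2>0$. The $g_k$ with even index are mutually orthogonal, and so are those with odd index. Therefore
\begin{equation}\label{eq:bessel}
\sum_{k<N}(1-\theta_k^2)\le2\tr(I-Q)\le2q.
\end{equation}
Since $g_k=ATv_k-\zeta_k+\zeta_{k+1}$, it follows that $\theta_k\le a_k+c_k$, where
$$
a_k=\sigma\|v_k\|_2/\|\eta_k\|_2,\qquad c_k=2\delta/\|\eta_k\|_2.
$$
This implies $\theta_k^2\le2a_k+c_k^2$. Indeed, this is clear if $\theta_k\le c_k$, and otherwise $(\theta_k-c_k)(\theta_k+c_k)\le2a_k$. The method did not stop at step $N-1$, so $S_{N-1}<\epsilon^{-2}$. By \eqref{eq:bessel} and the Cauchy--Schwarz inequality,
$$
N-2q\le2\sigma\sqrt{VS_{N-1}}+4\delta^2S_{N-1}\le2\sigma\sqrt V/\epsilon+4,
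$$
as required.
\end{proof}

The map $T$ may be chosen after the run has ended. In the next section it is a diagonal scaling with small total weight. Such a scaling involves all $n$ columns, and the outliers of different submatrices need not lie in a common subspace of small dimension. The following lemma shows that the scaled matrix nevertheless has few outliers. Its proof uses the determinant exchange argument from optimal design; see \cite{MSTX}.

\begin{lemma}\label{lem:weights}
Let $B_1,\ldots,B_n$ be matrices with $m$ rows, and let $B_J$ be the concatenation of those with index in $J$. Let $p\ge0$ and $t\ge2p+1$ be integers, and suppose that $\sigma_{p+1}(B_J)\le\sigma$ whenever $|J|\le t$. Then, for all $w\in[0,1]^n$,
$$
\sigma_{2p+1}^2\big([\sqrt{w_1}B_1,\ldots,\sqrt{w_n}B_n]\big)\le3\Big(1+\frac{4\|w\|_1}{t}\Big)\sigma^2.
$$
\end{lemma}

\begin{proof}
After appending zero blocks with zero weights, it may be assumed that $n\ge t$. Let $q=2p+1$, denote the left-hand side by $\gamma$, and assume $\gamma>0$. Let the columns of $U\in\mathbb{R}^{m\times q}$ be the leading left singular vectors of the weighted matrix, and put $H_j=U^TB_jB_j^TU$. Then $\sum_jw_jH_j\succeq\gamma I_q$. For $|J|\le t$, at most $p$ eigenvalues of $\sum_{j\in J}H_j$ exceed $\sigma^2$.

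Fix $\tau>\sigma^2$. Among the sets with $|J|=t$, choose one that maximizes the determinant of $M=\tau I_q+\sum_{j\in J}H_j$. Put $\ell_j=\tr(M^{-1}H_j)$ for all $j$, and $d=\sum_{j\in J}\ell_j$. Each eigenvalue $\xi$ of $\sum_{j\in J}H_j$ contributes $\xi/(\tau+\xi)$ to $d$. Hence
\begin{equation}\label{eq:dim}
d=q-\tau\tr(M^{-1})\le p+\frac{p+1}{2}\le\frac{3q}{4}.
\end{equation}
Choose $i\in J$ with $\ell_i\le d/t\le3/4$, and let $j\notin J$. Recall that $\det(I-Z)\ge1-\tr Z$ for $0\preceq Z\preceq I$, and $\det(I+Z)\ge1+\tr Z$ for $Z\succeq0$. Since $(M-H_i)^{-1}\succeq M^{-1}$, the maximality of $J$ gives
$$
\det M\ge\det(M-H_i+H_j)\ge(1+\ell_j)\det(M-H_i)\ge(1+\ell_j)(1-\ell_i)\det M.
$$
Thus $\ell_j\le\ell_i/(1-\ell_i)\le4d/t$ for every $j\notin J$. Together with \eqref{eq:dim} and $w_j\le1$, this yields
$$
\frac{\gamma q}{4\tau}\le\gamma\tr(M^{-1})\le\sum_jw_j\ell_j\le d+\frac{4d\|w\|_1}{t}\le\frac{3q}{4}\Big(1+\frac{4\|w\|_1}{t}\Big).
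$$
Letting $\tau$ decrease to $\sigma^2$ completes the proof.
\end{proof}

\section{The reweighted accumulated surrogate hyperplane method}\label{sec:3}
In this section the points $x_k$ are selected so that all their increments are controlled by one scaling of small total weight. The main theorem and two corollaries follow, and a second implementation is then given for matrices.

Let $s\ge1$ be an integer and assume that
\begin{equation}\label{eq:K}
K\subset\{x:\lambda\|x\|_1+\tfrac12\|x\|_2^2\le s\lambda^2\}.
\end{equation}
Put $\beta=\min\{1,s/n\}$ and $L_s=1+\ln(1/\beta)$, so that $L_s=\ln(en/s)$ for $s\le n$. For $w\in[\beta,1]$ and $\xi\in\mathbb{R}$, define
$$
\omega(\xi,w)=\max\{w,\min\{|\xi|,1\}\}
$$
and
\begin{equation}\label{eq:phi}
\phi_w(\xi)=|\xi|\ln\frac{\omega}{\beta}+\frac{\xi^2}{2\omega}-\frac{\omega}{2},\qquad\text{where }\omega=\omega(\xi,w).
\end{equation}
For $|\xi|\le w$ and for $|\xi|\ge1$, this is a weighted copy of the objective in \eqref{eq:rbp}, up to a constant. In between it is the entropy $|\xi|\ln(|\xi|/\beta)$.

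For $\xi>0$, the derivative equals $\ln(w/\beta)+\xi/w$, $\ln(\xi/\beta)+1$ and $\ln(1/\beta)+\xi$ on the three successive pieces. Hence $\phi_w$ is even, convex, and continuously differentiable away from zero. Its second derivative on each piece is $1/\omega(\xi,w)$. Since $\omega$ is nondecreasing in $|\xi|$, every $g\in\partial\phi_w(\xi)$ satisfies
\begin{equation}\label{eq:strong}
\phi_w(\xi')-\phi_w(\xi)-g(\xi'-\xi)\ge\frac{(\xi'-\xi)^2}{2\max\{\omega(\xi,w),\omega(\xi',w)\}}.
\end{equation}

\begin{algorithm}[!htbp]
\caption{The reweighted accumulated surrogate hyperplane method}\label{alg:2}
\begin{algorithmic}[1]
\State \textbf{Input:} the data of Algorithm \ref{alg:1}, and $\lambda$, $s$ satisfying \eqref{eq:K}. Set $w_{0,j}=\beta$ for all $j$.
\State Run Algorithm \ref{alg:1}, carrying out line \ref{line:select} as
$$
x_k=\operatorname*{argmin}_{x\in C_k}F_k(x),\qquad F_k(x)=\sum_{j=1}^n\phi_{w_{k,j}}(x_j/\lambda),
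$$
$$
w_{k+1,j}=\omega(x_{k,j}/\lambda,\,w_{k,j}),\qquad j=1,\ldots,n.
$$
\end{algorithmic}
\end{algorithm}

Each weight records the largest value of $|x_j|/\lambda$ seen so far, clipped to $[\beta,1]$. The use of a running maximum in \eqref{eq:phi} is modelled on the pathwise form of Doob's $L\log L$ inequality \cite{ABPST}. Stability of local norms is also central in \cite{KOS}.

\begin{lemma}\label{lem:stable}
The iterates of Algorithm \ref{alg:2} and the final weights $w=w_{N+1}$ satisfy
$$
\|w\|_1+\frac1{\lambda^2}\sum_{k<N}\sum_{j=1}^n\frac{(x_{k+1,j}-x_{k,j})^2}{w_j}\le s(1+2L_s).
$$
\end{lemma}

\begin{proof}
By scaling, let $\lambda=1$. The reweighting changes neither the value nor the subdifferential at the current point:
\begin{equation}\label{eq:fit}
F_{k+1}(x_k)=F_k(x_k),\qquad\partial F_{k+1}(x_k)=\partial F_k(x_k).
\end{equation}
Indeed, if $w_{k+1,j}\ne w_{k,j}$, then $|x_{k,j}|\ge w_{k+1,j}>w_{k,j}$. The old and the new scalar function coincide on $\{|\xi|\ge w_{k+1,j}\}$, and both are differentiable away from zero. Their values and derivatives at $x_{k,j}$ therefore agree.

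By optimality, some $g\in\partial F_k(x_k)$ satisfies $\langle g,x-x_k\rangle\ge0$ on $C_k$, and $x_{k+1}\in C_k$. Apply \eqref{eq:strong} to each term of $F_{k+1}$. The maximum in its denominator is $w_{k+2,j}\le w_j$, so \eqref{eq:fit} gives
\begin{equation}\label{eq:increase}
F_{k+1}(x_{k+1})-F_k(x_k)\ge\frac12\sum_j\frac{(x_{k+1,j}-x_{k,j})^2}{w_j}.
\end{equation}
At the start, $F_0(x_0)\ge F_0(0)=-n\beta/2\ge-s/2$. At the end, $w_j\ge\min\{|x_{N,j}|,1\}$ implies $x_{N,j}^2/w_j\le|x_{N,j}|+x_{N,j}^2$. By \eqref{eq:phi} and \eqref{eq:K},
$$
F_N(x_N)\le\|x_N\|_1\ln\frac1\beta+\frac{\|x_N\|_1+\|x_N\|_2^2}{2}-\frac{\|w\|_1}{2}\le sL_s-\frac{\|w\|_1}{2}.
$$
Summing \eqref{eq:increase} over $k<N$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:main}
Let $A$ and $b$ be arbitrary, let $K$ be a nonempty closed convex set satisfying \eqref{eq:K}, and let $\epsilon>0$ and $0\le\delta\le\epsilon$. Algorithm \ref{alg:2} either returns $\bar x\in K$ with $\|A\bar x-b\|_2\le\epsilon+\delta$, or correctly reports that no point of $K$ has residual at most $\delta$. For every integer $p\ge0$, the number of rounds is at most
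\begin{equation}\label{eq:main}
4p+5+12L_s\frac{\lambda\sqrt s\,\sigma_{p+1}^{(t)}(A)}{\epsilon},\qquad t=\max\{s,2p+1\}.
\end{equation}
\end{theorem}

\begin{proof}
The first statement is part of Lemma \ref{lem:count}. Let $w=w_{N+1}$, and put
$$
T=\operatorname{diag}(\sqrt{w_j}),\qquad v_k=T^{-1}(x_{k+1}-x_k),\qquad V=\sum_{k<N}\|v_k\|_2^2.
$$
Write $\|w\|_1=as$ and $V=cs\lambda^2$. Lemma \ref{lem:stable} states that $a+c\le1+2L_s$. Apply Lemma \ref{lem:weights} to the columns of $A$ with $\sigma=\sigma_{p+1}^{(t)}(A)$. Since $t\ge s$,
$$
\sigma_{2p+1}^2(AT)\,V\le3(1+4a)c\,s\lambda^2\sigma^2\le3\Big(a+c+\frac14\Big)^2s\lambda^2\sigma^2\le3\Big(\frac{13}{4}L_s\Big)^2s\lambda^2\sigma^2.
$$
As $2\sqrt3\cdot13/4<12$, Lemma \ref{lem:count} with $q=2p$ shows that $N+1$ is at most \eqref{eq:main}.
\end{proof}

Taking $K=\{f\le s\lambda^2\}$ and $\delta=0$ gives \eqref{eq:intro}. The method does not depend on $p$, so one run satisfies all the bounds \eqref{eq:main}. The choice $p=0$ gives an accelerated rate in the restricted norm of $A$. If the columns have norm at most one, then $\sigma_{p+1}^{(s)}(A)\le\sqrt{s/(p+1)}$. The best $p$ then gives $O(1+(L_s\lambda s/\epsilon)^{2/3})$ rounds as long as $(L_s\lambda s/\epsilon)^{2/3}<s/2$, which is the exponent of \cite{KOS}. The new feature of \eqref{eq:main} is that it covers every decay of the restricted singular values, and that the $p$ largest ones of each submatrix may be arbitrarily large.

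The optimal value of \eqref{eq:rbp} does not have to be known.

\begin{corollary}\label{cor:rbp}
Let $b$ lie in the range of $A$, and let $\hat s$ be the least of the numbers $1,2,4,\ldots$ with $f(\hat x)\le\hat s\lambda^2$. Given only $\lambda$, $b$, $\epsilon>0$, $\gamma\in(0,1)$ and products with $A$ and $A^T$, a point $x$ with
$$
\|Ax-b\|_2\le\epsilon,\qquad f(x)\le f(\hat x)+\gamma\hat s\lambda^2
$$
can be computed in at most
$$
\log_2\frac{4\hat s}{\gamma}\cdot\min_{0\le p<\hat s/2}\left\{4p+5+15L_{\hat s}\frac{\lambda\sqrt{\hat s}\,\sigma_{p+1}^{(\hat s)}(A)}{\epsilon}\right\}
$$
rounds.
\end{corollary}

\begin{proof}
A run with $\delta=0$ and $K=\{f\le\ell\}$ either proves $\ell<f(\hat x)$ or returns a point with $f\le\ell$ and residual at most $\epsilon$. Use $\ell=s\lambda^2$ for $s=1,2,4,\ldots$ until a point is returned. This happens for some $s\le\hat s$. Keep this $s$ and bisect the interval $[0,s\lambda^2]$ of levels $\lceil\log_2(1/\gamma)\rceil$ times. The lower endpoint never exceeds $f(\hat x)$, and a returned point is always available for the upper endpoint. The last such point is the required $x$, and there are at most $\log_2(4\hat s/\gamma)$ runs.

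For $p<\hat s/2$, every run has $t\le\hat s$ in \eqref{eq:main}. With $u=\hat s/s\ge1$,
$$
L_s\sqrt s\le L_{\hat s}\sqrt{\hat s}\,\frac{1+\ln u}{\sqrt u}\le\frac{2}{\sqrt e}L_{\hat s}\sqrt{\hat s}.
$$
Since $24/\sqrt e<15$, the bound follows.
\end{proof}

If $\hat y$ is a multiplier of \eqref{eq:rbp}, strong convexity shows that this point satisfies $\frac12\|x-\hat x\|_2^2\le\gamma\hat s\lambda^2+\epsilon\|\hat y\|_2$. Under a restricted eigenvalue condition, restarting gives a linear rate. A vector is called $s$-sparse if it has at most $s$ nonzero entries.

\begin{corollary}\label{cor:linear}
Let $x^\dagger$ be $s$-sparse with $\|Ax^\dagger-b\|_2\le\delta$, and suppose that
\begin{equation}\label{eq:re}
\|Ah\|_2\ge\mu\|h\|_2\quad\text{whenever}\quad\|h\|_1\le12\sqrt s\,\|h\|_2,
\end{equation}
where $s$, $\delta$ and $\mu>0$ are known. Let an $s$-sparse $z$ and a positive number $R\ge\max\{\|z-x^\dagger\|_2,12\delta/\mu\}$ be given. Then an $s$-sparse $z'$ with $\|z'-x^\dagger\|_2\le R/2$ can be computed in at most
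\begin{equation}\label{eq:halve}
\min_{0\le p<s}\left\{4p+6+204L_{2s}\frac{\sigma_{p+1}^{(2s)}(A)}{\mu}\right\}
\end{equation}
rounds.
\end{corollary}

\begin{proof}
Spend one round on $b-Az$. Apply Theorem \ref{thm:main} to this right-hand side, with $2s$ and $R/\sqrt s$ in place of $s$ and $\lambda$, and with
$$
K=\{h:\|h\|_2\le R,\ \|h\|_1\le\sqrt{2s}\,R\},\qquad\epsilon=\mu R/12.
$$
Condition \eqref{eq:K} holds because $\sqrt2+1/2\le2$, and the cost is bounded by \eqref{eq:halve} because $144\sqrt2<204$. Since $x^\dagger-z\in K$, a point $\bar h\in K$ is returned.

The vector $h=z+\bar h-x^\dagger$ satisfies $\|h\|_1\le2\sqrt{2s}\,R$ and $\|Ah\|_2\le\epsilon+2\delta\le\mu R/4$. If $\|h\|_2>R/4$, then \eqref{eq:re} applies and gives a contradiction. Hence $\|h\|_2\le R/4$. Let $z'$ keep the $s$ entries of $z+\bar h$ of largest modulus. It is at least as close to $z+\bar h$ as $x^\dagger$ is, so $\|z'-x^\dagger\|_2\le2\|h\|_2\le R/2$.
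\end{proof}

Starting from $z=0$ and a bound on $\|x^\dagger\|_2$, this step can be repeated until the error is below $12\delta/\mu$. In particular, if $\hat x$ is $s$-sparse and \eqref{eq:re} holds, the iterates for $\delta=0$ converge linearly to $\hat x$. In contrast to \eqref{eq:old}, the rate involves neither $\sigma_{\max}(A)$, nor $\lambda$, nor $|\hat x|_{\min}$.

The second implementation concerns the matrix version of \eqref{eq:rbp} studied in \cite{CCS}. Let $\mathbb{S}^n$ be the space of symmetric $n\times n$ matrices with the Frobenius norm, let $\|\cdot\|_*$ be the nuclear norm, and let $\mathcal A:\mathbb{S}^n\to\mathbb{R}^m$ be linear. Supports are replaced by tangent spaces to the manifolds of low-rank matrices. For an orthogonal projector $\Pi$ on $\mathbb{R}^n$, put
$$
\mathcal T_\Pi=\{X\in\mathbb{S}^n:(I-\Pi)X(I-\Pi)=0\},\qquad
\sigma_j^{(s)}(\mathcal A)=\max_{\operatorname{rank}\Pi\le s}\sigma_j(\mathcal A|_{\mathcal T_\Pi}).
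$$
Algorithm \ref{alg:1} and Lemma \ref{lem:count} apply unchanged on $\mathbb{S}^n$. Scalar functions act on symmetric matrices through their eigenvalues.

\begin{theorem}\label{thm:nuclear}
Let $K\subset\{X\in\mathbb{S}^n:\lambda\|X\|_*+\frac12\|X\|_F^2\le s\lambda^2\}$ be nonempty, closed and convex. Run Algorithm \ref{alg:1} with $X_k$ minimizing $F(X)=\tr\phi_\beta(X/\lambda)$ over $C_k$. Then the alternative of Theorem \ref{thm:main} holds, and for every integer $p\ge0$ the number of rounds is at most
$$
4p+5+42L_s\log_2(4m+4)\frac{\lambda\sqrt s\,\sigma_{p+1}^{(t)}(\mathcal A)}{\epsilon},\qquad t=\max\{s,2p+1\}.
$$
\end{theorem}

\begin{proof}
By scaling, let $\lambda=1$. The function $\phi_\beta$ is continuously differentiable, and $\nabla F(X)=\phi_\beta'(X)$. By \eqref{eq:phi},
$$
0\le\phi_\beta(\xi)-\phi_\beta(0)\le|\xi|\ln(1/\beta)+\tfrac12(|\xi|+\xi^2),
$$
so $F(X_N)-F(X_0)\le sL_s$. Put
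$$
\psi(\xi)=\sqrt{\omega(\xi,\beta)},\qquad \rho(\xi',\xi)=\frac{\xi'-\xi}{\psi(\xi')+\psi(\xi)},\qquad Y_k=\psi(X_k).
$$
For $w=\beta$, the right-hand side of \eqref{eq:strong} is at least $\frac12\rho(\xi',\xi)^2$. Since $\psi^2$ is $1$-Lipschitz, also $|\psi(\xi')-\psi(\xi)|\le|\rho(\xi',\xi)|$.

For $k<l$, take spectral decompositions $X_l=\sum_i\xi_i'u_iu_i^T$ and $X_k=\sum_j\xi_jv_jv_j^T$. The matrices $u_iv_j^T$ are orthonormal, and every scalar function $g$ satisfies
$$
g(X_l)-g(X_k)=\sum_{i,j}\big(g(\xi_i')-g(\xi_j)\big)(u_i^Tv_j)\,u_iv_j^T.
$$
With $E_{lk}=\sum_{i,j}\rho(\xi_i',\xi_j)(u_i^Tv_j)u_iv_j^T$, it follows that
\begin{equation}\label{eq:factor}
X_l-X_k=Y_lE_{lk}+E_{lk}Y_k,\qquad\|Y_l-Y_k\|_F\le\|E_{lk}\|_F.
\end{equation}
Since $X_l\in C_k$, optimality gives $\langle\nabla F(X_k),X_l-X_k\rangle\ge0$. Subtracting this quantity and using \eqref{eq:strong},
\begin{equation}\label{eq:klein}
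\begin{aligned}
F(X_l)-F(X_k)&\ge\sum_{i,j}(u_i^Tv_j)^2\big[\phi_\beta(\xi_i')-\phi_\beta(\xi_j)-\phi_\beta'(\xi_j)(\xi_i'-\xi_j)\big]\\
&\ge\tfrac12\|E_{lk}\|_F^2.
\end{aligned}
\end{equation}

A common weight is now built by the dyadic argument of Rademacher and Menshov. Let $r=1+\lceil\log_2(m+1)\rceil$. Consider the increments $Z=Y_{(a+1)2^i}-Y_{a2^i}$ for integers $a\ge0$ and $0\le i\le r-2$ with $(a+1)2^i\le N$, and put
$$
M=r\Big(Y_0^2+\sum_ZZ^2\Big).
$$
As $N\le m$, each $Y_k$ is the sum of $Y_0$ and at most $r-1$ distinct increments. The Cauchy--Schwarz inequality gives $Y_k^2\preceq M$. For each fixed $i$, the squared Frobenius norms of the increments sum to at most $2sL_s$, by \eqref{eq:factor} and \eqref{eq:klein}. Moreover $\tr Y_0^2\le n\beta+\|X_0\|_*\le2s$. Hence $\tr M\le2r^2sL_s$.

Also $0\prec Y_k^2\preceq I$, so $2Y_k^{-2}\succeq I+M^{-1}$. The matrix $W=(I+M^{-1})^{-1}$ therefore satisfies
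$$
Y_k^2\preceq2W,\qquad0\prec W\preceq I,\qquad\tr W\le2r^2sL_s.
$$
Write $\sym(G)=(G+G^T)/2$ and define $T(G)=\sym(W^{1/2}G)$ on $\mathbb{R}^{n\times n}$. With $E=E_{k+1,k}$, symmetrizing \eqref{eq:factor} gives
$$
X_{k+1}-X_k=T(G_k),\qquad G_k=W^{-1/2}(Y_{k+1}E+Y_kE^T).
$$
Here $\|G_k\|_F\le2\sqrt2\,\|E\|_F$, so $\sum_k\|G_k\|_F^2\le16sL_s$ by \eqref{eq:klein}.

Finally, let $W=\sum_jw_jz_jz_j^T$ be a spectral decomposition, and define $B_jy=\mathcal A(\sym(z_jy^T))$. In the orthonormal coordinates $G=\sum_jz_jy_j^T$, the map $\mathcal AT$ is $[\sqrt{w_1}B_1,\ldots,\sqrt{w_n}B_n]$. Each $B_J$ is $\mathcal A$ composed with a map of norm at most one into $\mathcal T_\Pi$, where $\Pi=\sum_{j\in J}z_jz_j^T$. Lemma \ref{lem:weights} thus applies with $\sigma=\sigma_{p+1}^{(t)}(\mathcal A)$, and
$$
\sigma_{2p+1}^2(\mathcal AT)\le3(1+8r^2L_s)\sigma^2\le27r^2L_s\sigma^2.
$$
Since $8\sqrt{27}<42$ and $r\le\log_2(4m+4)$, Lemma \ref{lem:count} with $q=2p$ completes the proof.
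\end{proof}

\section{Optimality and examples}\label{sec:4}
In this section Algorithm \ref{alg:2} is compared with arbitrary deterministic methods, and its bound is evaluated on explicit matrices. The comparisons are analytical.

A deterministic method with $k$ rounds knows $b$ and all parameters. In round $l$ it chooses $x_l\in\mathbb{R}^n$ and receives $Ax_l$, and then chooses $y_l\in\mathbb{R}^m$ and receives $A^Ty_l$. It finally outputs $x_{k+1}\in\mathbb{R}^n$. Its other computations are unrestricted. For a profile $\varsigma_1\ge\varsigma_2\ge\cdots\ge0$, let $\mathcal P$ be the class of consistent problems \eqref{eq:rbp} of size $m\times n$ with $f(\hat x)\le s\lambda^2$ and $\sigma_j^{(s)}(A)\le\varsigma_j$ for all $j$.

\begin{theorem}\label{thm:lower}
Let $s\le n$ and $2k+3\le\min\{s,m\}$. Suppose that a deterministic method with $k$ rounds reaches residual at most $\epsilon$ on every problem in $\mathcal P$ whose matrix vanishes outside the first $s$ columns. Then Algorithm \ref{alg:2}, with $K=\{f\le s\lambda^2\}$ and $\delta=0$, reaches residual at most $\epsilon$ on all of $\mathcal P$ within
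$$
53(k+2)\ln(en/s)
$$
rounds.
\end{theorem}

\begin{proof}
The hard problem is built by the resisting oracle technique of Nemirovsky \cite{Nem}; see also \cite{KS}. Let $\sigma=\varsigma_{k+2}$ and $c=\lambda\sqrt s/(2\sqrt{k+2})$. Let $\mathcal E\subset\mathbb{R}^n$ be the span of the first $s$ coordinate vectors. Fix unit vectors $u_0\in\mathbb{R}^m$ and $v_0\in\mathcal E$, and set $v_{-1}=0$ and $b=\frac12\sigma cu_0$.

Once the method has chosen $x_l$, where $1\le l\le k+1$, take unit vectors $v_l\in\mathcal E$ and $u_l\in\mathbb{R}^m$ with
$$
v_l\perp v_0,\ldots,v_{l-1},x_1,\ldots,x_l,\qquad u_l\perp u_0,\ldots,u_{l-1},y_1,\ldots,y_{l-1}.
$$
The dimensions allow this. Answer round $l\le k$ with the matrix
$$
A^{(l)}=\frac\sigma2\sum_{i=0}^lu_i(v_i-v_{i-1})^T,
$$
and put $A=A^{(k+1)}$. For $i>l$, one has $v_i-v_{i-1}\perp x_l$ and $u_i\perp y_l$. Hence all the answers are those of $A$.

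The matrix $A$ has norm at most $\varsigma_{k+2}$ and rank at most $k+2$, so it obeys the profile. The vector $x^\dagger=c\sum_{i=0}^{k+1}v_i\in\mathcal E$ solves $Ax=b$ and has norm $\lambda\sqrt s/2$. Thus $f(\hat x)\le f(x^\dagger)\le\frac58s\lambda^2$, and the problem is admissible. For $y=\sum_{i=0}^{k+1}u_i$, the vector $A^Ty=\frac\sigma2v_{k+1}$ is orthogonal to the output. Therefore
$$
\epsilon\ge\|b-Ax_{k+1}\|_2\ge\frac{y^Tb}{\|y\|_2}=\frac{\lambda\sqrt s\,\varsigma_{k+2}}{4(k+2)}.
$$
Take $p=k+1$ in Theorem \ref{thm:main}, so that $t=s$. On all of $\mathcal P$ the number of rounds is at most $4k+9+48L_s(k+2)\le53L_s(k+2)$.
\end{proof}

For deterministic methods, the maximum over supports in \eqref{eq:intro} cannot be replaced by the support of one sparse solution. To see this, let $m\ge2k+3$ and $n\ge s+(k+2)^2$. Repeat the construction with $\sigma=2$, $b=\frac12\lambda su_0$ and $v_0=\mathbf 1$, the vector of ones. Choose $v_l\perp x_1,\ldots,x_l$ so that it differs from $\mathbf 1$ in at most $l$ entries. This is possible because a consistent system of $l$ equations has an $l$-sparse solution.

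At least $s$ coordinates are never changed, and the corresponding columns of $A$ all equal $u_0$. Placing $\lambda/2$ on $s$ of them gives a solution with $f\le s\lambda^2$ whose submatrix has rank one. Conjugate gradients on this support finish in one step. Yet the same vector $y$ shows that the residual after $k$ rounds is at least $\|b\|_2/\sqrt{k+2}$.

Two examples show what is gained over the quantities used in earlier bounds. Let $s\ge2$ and $n=s^4$. Divide the coordinates into $s^2$ groups of size $s^2$, with indicator vectors $\mathbf 1_i$, and let
$$
A^TA=I+\alpha\sum_{i=1}^{s^2}\mathbf 1_i\mathbf 1_i^T+\gamma\mathbf 1\mathbf 1^T,\qquad\alpha,\gamma\ge0.
$$
The best constant in \eqref{eq:re} is $\mu=1$, attained by the difference of two coordinate vectors in one group.

First take $\alpha=1/(2s)$ and $\gamma=s^2$. On any $2s$ coordinates, the second term has norm at most one and the third has rank one. Hence $\sigma_2^{(2s)}(A)\le\sqrt2$, and \eqref{eq:halve} halves the error bound in $O(\ln s)$ rounds. On the other hand, every column has norm at least $s$, so $\sigma_1^{(2s)}(A)\ge s$. Also $\sigma_j(A)\ge\sqrt{s/2}$ for all $j\le s^2$. Thus the column norms, the restricted norm and $\min_p\{p+\sigma_{p+1}(A)\}$ all grow polynomially in $s$.

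Next take $\alpha=1$ and $\gamma=0$. Then $\sigma_{p+1}^{(2s)}(A)^2\le1+2s/(p+1)$, and \eqref{eq:halve} is $O(s^{1/3}\ln s)$. Here the outliers cannot be projected out in advance. Choose $2s$ coordinates in each group. Their normalized indicator vectors are mapped to $s^2$ orthogonal vectors of squared length $1+2s$. Consequently $\sigma_1^{(2s)}(QA)\ge\sqrt s$ for every orthogonal projector $Q$ that removes at most $s^2/2$ directions.

\section{Conclusion}\label{sec:5}
Residual-based surrogate hyperplanes, when they are all retained and combined with a reweighted selection, solve the regularized basis pursuit problem with a number of products governed by the restricted singular values. The bound is that of conjugate gradients on the worst support, up to a logarithm for each level of the objective. In the range of Theorem \ref{thm:lower}, it is optimal among deterministic methods up to that logarithm, for every profile. A linear rate under a restricted eigenvalue condition and an extension to symmetric low-rank matrices are also proved. Implementations with limited memory and the effect of rounding errors remain to be studied.

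\end{document}
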